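# THE HUFFMAN CODES FOR DISTINCT WEIGHTS FORM A PLANAR PATH LATTICE, AND EVERY SUCH LATTICE OCCURS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal binary codes of a source form a sublattice of the imbalance lattice of Parker and Ram. We ask which lattices arise in this way, and how many points of the imbalance lattice the optimum visits as the source changes. For sources with distinct weights, the lattices that arise are exactly the path lattices of layered planar networks. Moreover, arbitrary arc costs on such a network can be imposed by perturbing the weights. We use this to show that the mixtures of two sources on $n$ symbols can have $n^{(1/6+o(1))\log_2 n}$ different Huffman codes, counting only the most balanced optimal path-length sequence of each mixture. We prove that the constant $1/6$ is best possible. By contrast, when a source grows more skewed in the likelihood-ratio order, this sequence climbs a chain of the imbalance lattice, and the largest number of values it can take is $n^2/4-O(n\log n)$.

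**Key words.** Huffman coding, imbalance lattice, distributive lattices, planar networks, order polytopes, parametric shortest paths, likelihood-ratio order.

**AMS subject classifications.** 94A45, 06A07, 06D05, 05C10, 90C31, 90C35, 52B12

## 1. Introduction.

Parker and Ram [16] showed that the path-length sequences of binary trees with $n$ leaves form a lattice when ordered by imbalance, and that the cost of a code is submodular on this lattice. The minimizers of a submodular function are closed under meet and join [18]. So every source has a **lattice of optimal codes**. Parker and Ram use its least element, the most balanced Huffman code. This paper asks what the whole lattice can be.

Several things are known about sources with more than one optimal code. Schwartz [17] and Markowsky [11] identified the extreme optimal trees. Golomb [6] showed that there can be exponentially many, and Kosolobov and Merkurev [8] described a layered structure that they share. Foldes and Radeleczki [2] studied meets and join-irreducible elements in the imbalance lattice itself. We know of no earlier description of the lattices of optimal codes.

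For distinct weights the answer is **planarity**. The optimal codes are the paths through a layered planar network, ordered from left to right, and every such network can be built into a source. When each vertex has at most two outgoing arcs, a bounded number of symbols per vertex suffices. Small changes in the weights then act as arbitrary costs on the arcs. Huffman's greedy algorithm therefore contains the shortest path problem for these networks.

This bears on a concern that motivated [16], namely following a source that changes over time. We consider two kinds of change. If the source grows steadily more skewed, its Huffman code moves only upward in the imbalance lattice, and it changes at most $n^2/4$ times. If the source moves along a straight line, the number of changes can be superpolynomial. We determine the worst case to be $n^{(1/6+o(1))\log n}$. Neither upper bound assumes distinct weights.

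All logarithms are to base 2.

## 2. Profiles, Merge Sequences, and Huffman Graphs.

This section sets up notation. The reduction of Huffman coding to a shortest path problem on counts of internal nodes is due to Larmore and Przytycka [9]; see also [5]. We include the short proofs because we need the equality cases.

### 2.1. Profiles determine Tree Imbalance.

Let $n\ge2$. A **code** is an ascending sequence $\boldsymbol\ell=\langle \ell_1\cdots\ell_n\rangle$ of positive integers with $\sum 2^{-\ell_i}=1$. Equivalently, it is the sequence of leaf depths of a full binary tree. A **source** is a descending sequence $\mathbf w$ of $n$ positive reals. The cost of $\boldsymbol\ell$ is $g_{\mathbf w}(\boldsymbol\ell)=\sum w_i\ell_i$, and $\mathrm{Opt}(\mathbf w)$ is the set of codes of least cost. It is convenient to list the weights upward as well:

$$u_i=w_{n+1-i},\qquad S(m)=u_1+\cdots+u_m .$$

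A **balancing exchange** replaces three entries $p,\,q+1,\,q+1$ of a code, where $p<q$, by $p+1,\,p+1,\,q$. As in [16], $\mathbf s\trianglelefteq\mathbf t$ means that $\mathbf s$ can be reached from $\mathbf t$ by such exchanges. This is the order of the **imbalance lattice**.

**DEFINITION 2.1.** *The **profile** of a code $\boldsymbol\ell$ is $I(\boldsymbol\ell)=\langle I_0\ I_1\cdots\rangle$, where $I_d$ is the number of internal nodes of depth at least $d$.*

The children of these $I_d$ nodes are exactly the nodes deeper than $d$. So the number of leaves deeper than $d$ is

$$N_d=2I_d-I_{d+1}.$$

Since $I_d$ is eventually zero, the code and its profile determine each other. The $N_d$ deepest leaves carry the $N_d$ smallest weights, and hence

$$g_{\mathbf w}(\boldsymbol\ell)=\sum_{d\ge0}S(2I_d-I_{d+1}).\tag{2.1}$$

**THEOREM 2.2.** *$\mathbf s\trianglelefteq\mathbf t$ iff $I_d(\mathbf s)\le I_d(\mathbf t)$ for all $d$.*

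*Proof.* A balancing exchange lowers $I_d$ by one for $p<d\le q$ and fixes the other entries. This gives one direction.

Conversely, suppose that $\delta=I(\mathbf t)-I(\mathbf s)$ is nonnegative and nonzero. Let $p<d\le q$ be a maximal run on which $\delta_d>0$. Then $p\ge1$, since $\delta_0=\delta_1=0$. The number of leaves at depth $d\ge1$ is $2I_{d-1}-3I_d+I_{d+1}$. Thus $\mathbf t$ has at least one more leaf than $\mathbf s$ at depth $p$, and at least two more at depth $q+1$. So the exchange with these $p,q$ applies to $\mathbf t$, and it leaves $\delta$ nonnegative. Induct on $\sum\delta_d$. □

### 2.2. Optimal Codes are Routes in a Graph.

Huffman's algorithm lists the weights of all nodes in ascending order, with siblings adjacent [4]. This list is the **merge sequence** $z_1\le\cdots\le z_{2n-1}$. It is the sorted union of the **leaves** $u_1,\dots,u_n$ and the **sums**

$$b_j=z_{2j-1}+z_{2j}\qquad(1\le j\le n-1).$$

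This property determines it. Indeed $b_j>z_{2j}$, so $z_1,\dots,z_{2j}$ are the $2j$ smallest of $u_1,\dots,u_n,b_1,\dots,b_{j-1}$. In the **standard order** of the list, a leaf precedes a sum of equal weight, and other ties are broken by index.

Put $B(x)=b_1+\cdots+b_x=z_1+\cdots+z_{2x}$. Call a pair $(x,y)$ **admissible** if $0\le y<x\le n-1$ and $2x-y\le n$, or if $x=y=0$. The pair has **label** $2x-y$, and it **selects** the $2x$ items $u_1,\dots,u_{2x-y},b_1,\dots,b_y$. Therefore

$$S(2x-y)\ \ge\ B(x)-B(y),\tag{2.2}$$

with equality iff no omitted item is lighter than a selected one.

**DEFINITION 2.3.** *The **Huffman graph** of $\mathbf w$ has vertices $0,\dots,n-1$. Its arcs are the admissible pairs $(x,y)$ with equality in (2.2), and we call $y$ a **head** of $x$. A **route** is an infinite walk that starts at $n-1$. It necessarily ends by repeating the loop at $0$.*

Let $\varphi_{\mathbf w}(x)$ be the number of sums among the first $2x$ items in standard order. This is the least head of $x$. The function $\varphi_{\mathbf w}$ is nondecreasing, and $\varphi_{\mathbf w}(x)<x$ for $x\ge1$.

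**THEOREM 2.4.** *The profiles of the optimal codes are exactly the routes. They are closed under entrywise minimum and maximum, so $\mathrm{Opt}(\mathbf w)$ is a distributive sublattice of the imbalance lattice. Its least element, written $\mathit{Huffman}(\mathbf w)$, has profile $I_d=\varphi_{\mathbf w}^{\,d}(n-1)$.*

*Proof.* First we show that labels do not increase along a route $x_0,x_1,\dots$. Let $(x,y)$ and $(y,y')$ be arcs with $y\ge1$, and put $m=2y-y'$. Then $u_m\le z_{2y}<b_y$. The arc $(x,y)$ selects $b_y$, so it also selects $u_m$. Hence $m\le 2x-y$.

Write $N_d=2x_d-x_{d+1}$. Admissibility forces $x_1=n-2$, so $N_0=n$. Take $N_{d-1}-N_d$ entries equal to $d$, for each $d\ge1$. There are $n$ entries in all, and their Kraft sum telescopes to $x_0-x_1=1$. So every route is the profile of a code.

By (2.1) and (2.2), every code costs at least $B(n-1)$, with equality iff its profile is a route. Routes exist, which proves the first claim.

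Now let $(x,y)$ and $(x',y')$ be arcs with $x<x'$ and $y>y'$. The pairs $(x,y')$ and $(x',y)$ are admissible. Their labels lie between the two original labels and have the same total. Since $S$ is convex, the total slack in (2.2) does not increase, so both new pairs are arcs. This gives closure under minimum and maximum. By Theorem 2.2 these operations are the meet and join.

Finally, every route satisfies $x_d\ge\varphi_{\mathbf w}^{\,d}(n-1)$, by induction on $d$. □

For example, $\mathbf w=\langle 23\ 14\ 9\ 5\ 4\ 3\ 2\rangle$ has the merge sequence

$$2\ \ 3\mid 4\ \ 5\mid \mathbf 5\ \ 9\mid \mathbf 9\ \ 14\mid \mathbf{14}\ \ 23\mid \mathbf{23}\ \ \mathbf{37}\mid \mathbf{60},$$

with the sums in bold. Besides the loop, the arcs are $(x,x-1)$ for $1\le x\le6$ and $(x,x-2)$ for $2\le x\le5$. There are eight routes. Every code of length 7 is optimal, with cost 148, except $\langle 2\,3\,3\,3\,3\,3\,3\rangle$.

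## 3. The Lattice of Optimal Codes.

### 3.1. Which Graphs are Huffman Graphs.

Write $Y(x)$ for the set of heads of $x$. We say that $x$ **branches** if it has more than one head.

**THEOREM 3.1.** *Sets $Y(0),\dots,Y(n-1)$ describe the Huffman graph of a source with distinct weights iff the following hold:*

1. *$Y(0)=\{0\}$ and $Y(n-1)=\{n-2\}$.*
2. *For $x\ge1$, the set $Y(x)$ consists of one integer, or two consecutive integers, in $[0,x-1]$.*
3. *$0\le y'-y\le2$ whenever $y\in Y(x)$ and $y'\in Y(x+1)$.*

*Proof.* Suppose the weights are distinct. Then the sums are distinct too. Otherwise take the least $j$ with $b_j=b_{j+1}$. The four items $z_{2j-1},\dots,z_{2j+2}$ are equal and at most one is a leaf, so two sums smaller than $b_j$ coincide. This contradicts the choice of $j$.

So every tie involves one leaf and one sum. This gives condition 2, and condition 1 is forced by admissibility. Also $z_{2x}<z_{2x+2}$, so every item selected by an arc from $x$ is selected by every arc from $x+1$. Comparing the numbers of sums and of leaves gives condition 3.

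Conversely, assume the conditions, and put $y_x=\max Y(x)$. We first decide which positions of the merge sequence will hold sums. For $1\le x\le n-1$, give $y_x-y_{x-1}$ of the two positions $2x-1,2x$ to sums and the rest to leaves. In a mixed pair, put the leaf first. Give position $2n-1$ to a sum. There are then $n-1$ sums and $n$ leaves. The $j$th sum comes after position $2j$, because $y_j<j$.

If $x$ branches, condition 3 gives $y_x-y_{x-1}\ge1$ and $y_{x+1}-y_x\le1$. So position $2x$ holds a sum and position $2x+1$ holds a leaf.

We now assign values from left to right, starting with $z_1=1$. Call $b_j$ *pending* if $z_{2j}$ has been assigned but the position of the $j$th sum has not been reached. At position $p$ there are three cases:

- If $p$ holds the $j$th sum, put $z_p=b_j$.
- If $p=2x+1$ and $x$ branches, put $z_p=z_{p-1}$.
- Otherwise choose $z_p$ greater than $z_{p-1}$ and less than every pending sum.

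Two properties hold throughout. The assigned values increase strictly except at the prescribed ties, and every pending sum exceeds the last assigned value. To check this, note that the first property makes the sums defined so far strictly increasing. So each of the three cases preserves both properties for the sums already pending. A newly pending sum $z_{p-1}+z_p$ also exceeds $z_p$.

The result is the merge sequence of its leaves, and the leaves are distinct. We have $z_{2x}=z_{2x+1}$ exactly when $x$ branches. Hence the heads of $x$ are $Y(x)$. □

By condition 3, when the weights are distinct, arcs $(x,y)$ and $(x',y')$ with $x<x'$ satisfy

$$y\le y'\qquad\text{and}\qquad 2x-y\le 2x'-y'.\tag{3.1}$$

### 3.2. Lattices of Optimal Codes are Planar Path Lattices.

**DEFINITION 3.2.** *A **planar network** $G$ has finite, totally ordered layers $G_0,\dots,G_h$, where $h\ge1$ and $|G_0|=|G_h|=1$. Each arc goes from a layer to the next. No two arcs cross: if $(x,y)$ and $(x',y')$ leave the same layer and $x<x'$, then $y\le y'$. Every vertex lies on a **full path**, that is, a path from $G_0$ to $G_h$. The full paths, compared layer by layer, form the **path lattice** of $G$. We write $|G|$ for the number of vertices.*

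Path lattices are familiar from the study of planar flows [12].

**THEOREM 3.3.** *A lattice is isomorphic to $\mathrm{Opt}(\mathbf w)$ for some source with distinct weights iff it is isomorphic to the path lattice of a planar network $G$. If all out-degrees in $G$ are at most 2, the source can be given any length $n>7|G|$.*

*Proof.* Given $\mathbf w$, let layer $d$ consist of the values taken by $x_d$ on routes, for $0\le d\le n-1$. Join consecutive layers by the arcs of the Huffman graph. By (3.1) this is a planar network. By Theorems 2.2 and 2.4 its path lattice is $\mathrm{Opt}(\mathbf w)$.

Conversely, let $G$ be given. We first spread out its branchings. The arcs leaving $G_d$ are totally ordered from left to right. Grouping them by their tails partitions them into intervals, and we identify these parts with the vertices of $G_d$. Refine this partition in steps until all parts are singletons. In each step, cut some pairwise nonadjacent parts into two intervals each. Between any two cutting steps, insert a step that cuts nothing.

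Insert the successive partitions as new layers, joining each part to the parts it contains in the next partition. Finally join each singleton to the head of its arc in $G_{d+1}$. Do this for every $d$.

The new network is planar and has the same path lattice. Its out-degrees are at most 2. No two branching vertices are neighbors in a layer, and no two lie in consecutive layers. If the out-degrees of $G$ were at most 2, three steps suffice: treat the odd-numbered tails, pause, and treat the even-numbered tails. The new network then has at most $7|G|$ vertices.

Attach a path of one or more new vertices above the top layer, to reach $n$ vertices. Number the vertices $0,\dots,n-1$, beginning at the bottom layer and following the order within each layer. Add the loop at $0$.

List the arcs lexicographically. Their heads are nondecreasing and take every value in $0,\dots,n-2$. So successive heads differ by at most one. Two consecutive vertices never both branch, so together they have at most three outgoing arcs. The conditions of Theorem 3.1 follow. Hence the graph is the Huffman graph of a source with distinct weights, and its routes correspond, in order, to the full paths of $G$. □

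The theorem can be restated in terms of posets. A finite poset is **strongly planar** if, after a least and a greatest element are adjoined, it has an upward diagram without crossings. By planar duality, the bounded faces of a planar network, ordered from left to right, form a strongly planar poset. Every strongly planar poset arises in this way, after arcs are subdivided to form layers. Sending a path to the set of faces on its left identifies the path lattice with the lattice of order ideals. See [14, Theorems 3.11 and 3.14], the first of which is credited there to Postnikov.

Thus *a finite lattice is the lattice of optimal codes for some distinct weights iff it is distributive and its join-irreducible elements form a strongly planar poset.* Every finite Boolean lattice occurs, as does the lattice of Young diagrams inside a rectangle. The free distributive lattice on three generators does not occur, since adjoining bounds to its join-irreducibles gives the cube $2^3$, which has no planar upward diagram.

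### 3.3. Arc Costs are Perturbations of the Weights.

Let $\mathbf w$ be the source built from $G$ in Theorem 3.3, and let $\boldsymbol\ell_P$ be the optimal code corresponding to a full path $P$. For any real vector $\mathbf v$, write $g_{\mathbf v}(\boldsymbol\ell)=\sum v_i\ell_i$.

**THEOREM 3.4.** *For every assignment $c$ of real costs to the arcs of $G$, there is a vector $\mathbf v$ such that $g_{\mathbf v}(\boldsymbol\ell_P)-c(P)$ does not depend on $P$. Hence, for all small $\delta>0$, the optimal codes of $\mathbf w+\delta\mathbf v$ are the codes $\boldsymbol\ell_P$ of the shortest full paths.*

*Proof.* Transfer the cost of each arc of $G$ to the arc that joins its singleton to its head. Give all other arcs of the Huffman graph cost zero. We construct numbers $S'(m)$ and $\pi(x)$, with $S'(0)=\pi(0)=0$, such that every arc satisfies

$$S'(2x-y)=c(x,y)+\pi(x)-\pi(y).$$

Treat $x=1,2,\dots$ in turn. Let $y$ be the greatest head of $x$, and let $m=2x-y$. If $S'(m)$ is not yet defined, set it to zero. The equation for $(x,y)$ now defines $\pi(x)$. If $x$ branches, its other arc has label $m+1$. By (3.1) no earlier arc has this label, so the equation for that arc can be used to define $S'(m+1)$.

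Set any remaining values of $S'$ to zero, and put $v_{n+1-m}=S'(m)-S'(m-1)$. Identity (2.1) is linear in the weights, so it gives $g_{\mathbf v}(\boldsymbol\ell_P)=c(P)+\pi(n-1)$.

For small $\delta$, the vector $\mathbf w+\delta\mathbf v$ is positive and strictly descending, and the codes outside $\mathrm{Opt}(\mathbf w)$ remain nonoptimal. □

## 4. Monotonicity of Huffman Codes under Skewing.

### 4.1. Skewed Sources have Imbalanced Codes.

In view of the role of majorization in [16], one might expect a source that majorizes another to have a less balanced code. This fails. The source $\langle5\,3\,3\,1\,1\rangle$ majorizes $\langle5\,2\,2\,2\,2\rangle$, but their most balanced optimal codes are $\langle2\,2\,2\,3\,3\rangle$ and $\langle1\,3\,3\,3\,3\rangle$, respectively. The likelihood-ratio order behaves better.

**DEFINITION 4.1.** *A source $\mathbf w'$ is **at least as skewed** as $\mathbf w$ if $w'_i/w'_{i+1}\ge w_i/w_{i+1}$ for all $i<n$. A **skewing family** is a set of sources of length $n$, any two of which are comparable in this sense.*

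For instance, the tilted sources $\langle w_1^\theta\cdots w_n^\theta\rangle$ with $\theta\ge0$ form a skewing family.

**THEOREM 4.2.** *If $\mathbf w'$ is at least as skewed as $\mathbf w$, then $\varphi_{\mathbf w}\le\varphi_{\mathbf w'}$ and $\mathit{Huffman}(\mathbf w)\trianglelefteq \mathit{Huffman}(\mathbf w')$.*

*Proof.* We claim that $b_j<u_m$ implies $b'_j<u'_m$. Scale $\mathbf w'$ so that $u'_m=u_m$. Then $u'_i\le u_i$ for $i\le m$.

We show $b'_k\le b_k$ for $k\le j$, by induction on $k$. The items $z_1,\dots,z_{2k}$ are lighter than $b_k$, and $b_k<u_m$. So they are among $u_1,\dots,u_{m-1},b_1,\dots,b_{k-1}$. None of these items is heavier for $\mathbf w'$ than for $\mathbf w$. Hence $z'_p\le z_p$ for $p\le2k$, and $b'_k\le b_k$. This proves the claim.

By the claim, no sum occupies a later position in the standard order of $\mathbf w'$ than in that of $\mathbf w$. Thus $\varphi_{\mathbf w}\le\varphi_{\mathbf w'}$. Both functions are nondecreasing, so their iterates are ordered in the same way. Apply Theorems 2.2 and 2.4. □

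### 4.2. The Number of Codes in a Skewing Family.

**THEOREM 4.3.** *On a skewing family, $\mathit{Huffman}(\mathbf w)$ takes at most $1+\lfloor(n-2)^2/4\rfloor$ values. On some skewing families it takes $n^2/4-O(n\log n)$ values.*

*Proof.* By Theorem 4.2, each change of code raises the integer $\sum_x\varphi_{\mathbf w}(x)$. For $x\ge1$ we have $\max(0,2x-n)\le\varphi_{\mathbf w}(x)\le x-1$. So the number of changes is at most

$$\sum_{x=1}^{n-1}\min(x-1,\ n-1-x)=\lfloor(n-2)^2/4\rfloor .$$

For the lower bound, fix $1<v_1<\cdots<v_n<2$, and put $u_i(\theta)=\max(v_i,\theta2^i)$. As $\theta$ grows, $u_{i+1}/u_i$ rises monotonically from $v_{i+1}/v_i$ to 2. So this is a skewing family.

Take an integer $k\ge\log n$ and an even $r$ with $2\le r\le n-k-1$. Choose $\theta$ so that $\tau=\theta2^{n-k}$ lies strictly between $v_r$ and $v_{r+1}$. The weights are then $v_1,\dots,v_{n-k}$ and $2\tau,4\tau,\dots,2^k\tau$.

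For each weight $u$, minimize $u\ell+\tau2^{k+2-\ell}$ over the integers $\ell$. The minimizers are as follows:

| weight | minimizing lengths |
|---|---|
| $v_1,\dots,v_r$ | $k+2$ |
| $v_{r+1},\dots,v_{n-k}$ | $k+1$ |
| $2^j\tau\quad(1\le j\le k)$ | $k+2-e_j$, with $e_j\in\{0,1\}$ |

These lengths have Kraft sum 1 iff

$$\sum_{j=1}^k e_j2^j=2^{k+1}+2-\bigl(2(n-k)-r\bigr).$$

The right side is even and lies in $[2,\,2^{k+1}-2]$, so there is exactly one solution. The added terms $\tau2^{k+2-\ell}$ have the same total for every code. Hence this solution is the unique optimal code.

It has height $k+2$, with exactly $r$ leaves at that depth. Different pairs $(k,r)$ therefore give different codes, and there are $n^2/4-O(n\log n)$ pairs. □

## 5. Huffman Codes for Mixtures of Two Sources.

**DEFINITION 5.1.** *Let $M(n)$ be the largest number of values taken by*

$$\mathit{Huffman}\bigl(\mathrm{sort}{\downarrow}((1-\lambda)\mathbf p+\lambda\mathbf q)\bigr),\qquad 0\le\lambda\le1,$$

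*over all positive vectors $\mathbf p,\mathbf q$ of length $n$. Here $\mathrm{sort}{\downarrow}$ sorts into descending order.*

Scaling $\mathbf p$ and $\mathbf q$ to be probability distributions only reparametrizes the family of codes. In this section we prove

$$\log M(n)=\tfrac16\log^2n+O(\log^{5/3}n).\tag{5.1}$$

The closest earlier work concerns shortest paths whose arc costs are affine in a parameter. Gusfield [7] bounded the number of breakpoints by $n^{\log n+O(1)}$. Carstensen [1] gave examples with $n^{\Omega(\log n)}$ breakpoints, Mulmuley and Shah [15] simplified them, and Gajjar and Radhakrishnan [3] made them planar. With Section 3, the examples of [3] already show that $M(n)$ is superpolynomial. To obtain the constant in (5.1) we need both a smaller network and a better upper bound.

### 5.1. A Planar Network that Reads Digits.

As in [1, 3, 15], the shortest path will spell out the digits of $\lambda$, and costs proportional to position will pass information from one digit to another. Our network is a narrow strip. It uses a mixed radix, and it alternates directions to keep the strip narrow.

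**THEOREM 5.2.** *$\log M(n)\ge\frac16\log^2n-O(\log n\log\log n)$. This is achieved with $\mathbf p$ and $\mathbf q$ strictly descending, counting only codes that are uniquely optimal for some $\lambda$.*

*Proof.* Fix $h\ge1$ and put $m=2h$. For $1\le k\le m$ let

$$\beta_k=2^{\min(k,h)},\qquad \eta_k=1/(\beta_1\cdots\beta_k).$$

*The network.* There are **stages** $t=1,\dots,2^m-1$. Stage $t$ has **rank** $k$ if $t$ is an odd multiple of $2^{k-1}$. Give the stages of each rank the signs $\sigma_t=+1,-1,+1,\dots$ in order. A stage of rank $k$ consists of steps $i=1,\dots,\beta_k-1$.

A path starts at position 0. At each step of stage $t$ it either stays or moves by $\sigma_t$, and it must remain in $[0,m2^h]$. The vertices are the reachable pairs of time and position, followed by one final vertex. This is a planar network with out-degrees at most 2. The number of steps is less than $\sum_k2^{m-k}\beta_k\le m2^m$. So the network has $O(h^22^{3h})$ vertices.

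*The costs.* Let $\varepsilon>0$ be small. Put $e_s=\sigma_s\varepsilon^{\mathrm{rank}(s)}$ for each stage $s$, and $e_0=e_{2^m}=0$. For a stage $t$ of rank $j$, put

$$\mu_t=\eta_j\,(e_{t-2^{j-1}}-e_{t+2^{j-1}}).$$

Both indices are multiples of $2^j$, so $\mu_t=O(\varepsilon^{j+1})$. If $s$ has rank greater than $j$, telescoping gives

$$\sum_{t>s,\ \mathrm{rank}(t)=j}\mu_t=\eta_je_s.\tag{5.2}$$

Staying costs nothing, and so does the arc to the final vertex. Moving from position $x$ at step $i$ of a stage $t$ of rank $k$ costs

$$\varepsilon^k(i\eta_k-\lambda)+\mu_tx .$$

If a path makes $r_t$ moves in stage $t$, the terms $\mu_tx$ add up to

$$\sum_t\mu_t\Bigl(\sigma_t\binom{r_t}2+r_t\sum_{s<t}\sigma_sr_s\Bigr).\tag{5.3}$$

*The shortest paths.* Choose digits $0\le d_k<\beta_k$, and put $\lambda=\sum_kd_k\eta_k+\eta_m/2$. Let $P$ be the path that moves at exactly the first $d_k$ steps of every stage of rank $k$. The signs alternate, so rank $k$ always contributes between 0 and $d_k$ to the position. Thus $P$ stays in the strip.

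Let $P'$ be any other full path. Let $k$ be the least rank of a stage in which its decisions to move or stay differ from those of $P$. Put $\alpha=\sum_{j<k}d_j\eta_j$. We compare (5.3) for the two paths.

- Terms with $\mathrm{rank}(t)\ge k$ are $O(\varepsilon^{k+1})$.
- Terms that involve only ranks below $k$ are equal for the two paths.
- The remaining terms have $\mathrm{rank}(t)<k\le\mathrm{rank}(s)$. By (5.2) their total, for either path, is $\alpha\sum_{\mathrm{rank}(s)\ge k}\varepsilon^{\mathrm{rank}(s)}r_s$.

Consequently, up to a common constant and an error $O(\varepsilon^{k+1})$, each of the two paths pays

$$\varepsilon^k(\alpha+i\eta_k-\lambda)$$

for every move at step $i$ of a stage of rank $k$, and pays nothing else. Now $d_k\eta_k<\lambda-\alpha<(d_k+1)\eta_k$. So this amount is negative for $i\le d_k$ and positive for $i>d_k$. Hence $P'$ costs more than $P$ when $\varepsilon$ is small. There are finitely many digit strings and paths, so one $\varepsilon$ serves for all.

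We have found $\prod_k\beta_k\ge2^{3h^2/2}$ paths, each uniquely shortest for some $\lambda\in(0,1)$.

*The sources.* Theorem 3.3 realizes the network by a source $\mathbf w$ of length $n$, with $h=\frac13\log n-O(\log\log n)$. Let $\mathbf v^0$ and $\mathbf v^1$ be given by Theorem 3.4 for the costs at $\lambda=0$ and $\lambda=1$. Then $(1-\lambda)\mathbf v^0+\lambda\mathbf v^1$ represents the costs at $\lambda$. Take $\mathbf p=\mathbf w+\delta\mathbf v^0$ and $\mathbf q=\mathbf w+\delta\mathbf v^1$ with $\delta>0$ small. □

### 5.2. Coarse Information Confines the Huffman Graph.

A general segment of sources does not stay close to any one source. However, it can be cut into polynomially many parts, on each of which the least heads hardly move.

Let $J=\lceil\log n\rceil$. Call two sources of length $n$ **similar** if they agree on every comparison $2^ju_i<u_m$ with $1\le j\le J$.

**THEOREM 5.3.** *If $\mathbf w$ and $\mathbf w'$ are similar, then $|\varphi_{\mathbf w}(x)-\varphi_{\mathbf w'}(x)|\le2$ for all $x$.*

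*Proof.* Let $U(\theta)$ and $A(\theta)$ be the numbers of leaves and of sums lighter than $\theta$. Put $Z=U(\theta/2)+A(\theta/2)$. If $2j\le Z$ then $b_j<\theta$, and if $2j-1>Z$ then $b_j\ge\theta$. Hence $|A(\theta)-Z/2|\le\frac12$. Applying this $J$ times gives

$$A(\theta)=\sum_{j=1}^J2^{-j}U(2^{-j}\theta)+2^{-J}A(2^{-J}\theta)+e,\qquad |e|<1.$$

The middle term lies in $[0,1)$. When $\theta$ is the $m$th leaf, the first term is the same for the two sources. The position of that leaf in standard order is the integer $m+A(u_m)$. So its positions for the two sources differ by at most 2.

Suppose that one source has $N>2$ leaves among its first $2x$ items. Its leaf number $N-2$ has position at most $2x-2$. So the other source has at least $N-2$ leaves among its first $2x$ items. The theorem follows by symmetry. □

### 5.3. Counting Breakpoints in a Band Graph.

Let $\varphi$ be a nondecreasing map of $\{0,\dots,n-1\}$ to itself, with $\varphi(0)=0$ and $\varphi(x)<x$ for $x\ge1$. A **band graph** for $\varphi$ is a graph on these vertices whose arcs $(x,y)$ satisfy $y<x$ and $|y-\varphi(x)|\le2$. Fix such a graph, with arc costs that are affine in $\lambda$ on some interval.

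For a vertex set $X$, let $D_X(x,y)$ be the least cost of a path from $x$ to $y$ with all its interior vertices in $X$. If such a path exists, this is a concave piecewise affine function of $\lambda$. Let $\Phi(X)$ be the least number of subintervals needed so that every such function is affine on each of them.

The first tool is a form of Gusfield's doubling argument [7].

**THEOREM 5.4.** *Let $H,X_1,\dots,X_r\subseteq X$, where $r\ge1$. Suppose that every path with interior in $X$ can be cut, at vertices of $H$, into at most $k$ pieces, each with interior in a single $X_i$. Then*

$$\Phi(X)\le n^2r^2\,(2|H|+1)^{\lceil\log k\rceil}\max_i\Phi(X_i).$$

*Proof.* Divide the interval into at most $r\max_i\Phi(X_i)$ parts on which all the $D_{X_i}(x,y)$ are affine. On each part, $E_0(x,y)=\min_iD_{X_i}(x,y)$ has at most $r$ affine pieces. Define

$$E_{j+1}(x,y)=\min\Bigl(E_j(x,y),\ \min_{v\in H}\bigl(E_j(x,v)+E_j(v,y)\bigr)\Bigr).$$

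For concave functions, the number of pieces is subadditive under sums and under minima. So $E_j(x,y)$ has at most $r(2|H|+1)^j$ pieces. By hypothesis $E_{\lceil\log k\rceil}=D_X$. There are at most $n^2$ pairs $(x,y)$. □

For the rest of this section, take $n$ large and put

$$\nu=\log n,\qquad \kappa=\lceil\nu^{1/3}\rceil,\qquad \rho=\lceil\nu^{2/3}\rceil,\qquad K=2^\kappa,\qquad Q=2^\rho .$$

We will always have $r\le 2K+Q$, $k\le13K$, and $|H|\le10KQW$ for some $W\ge1$. Since $\kappa\rho=O(\nu)$ and $|H|\le n$, Theorem 5.4 then gives

$$\log\Phi(X)\le\kappa\log W+O(\nu)+\max_i\log\Phi(X_i),\tag{5.4}$$

with an absolute implied constant.

Put $a_d=\varphi^d(n-1)$. The nonempty integer intervals $V_d=(a_{d+1},a_d]$ are the **levels**, and they partition $\{1,\dots,n-1\}$. Put $C_d=[a_{d+1}-2,\ a_d]$. An arc from $x>a_d$ ends at or above $a_{d+1}-2$. An arc from $x\le a_d$ ends at or below $a_{d+1}+2$. Therefore:

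$$\text{no arc jumps over }C_d,\text{ and a path has at most six vertices in }C_d.\tag{5.5}$$

We will cut the graph in two directions, along narrow levels and across short runs of levels. The same two kinds of cut appear in the planar separator theorem of Lipton and Tarjan [10]. We begin with the second kind.

**THEOREM 5.5.** *Let $X$ lie within $L$ consecutive levels. There is a set $H\subseteq X$ with $|H|\le10QL$ such that $X\setminus H$ splits into at most $Q$ **strips**. Each strip has at most $\lceil|X|/Q\rceil$ vertices, and no arc joins two different strips.*

*Proof.* Let the levels be $V_s,\dots,V_t$, and put $\varphi(n)=\varphi(n-1)$. A *column* is a sequence of integers $\gamma_s,\dots,\gamma_t$ with

$$a_{d+1}\le\gamma_d\le a_d\quad(s\le d\le t),\qquad \varphi(\gamma_d)\le\gamma_{d+1}\le\varphi(\gamma_d+1)\quad(s\le d<t).$$

Its *left side* is $\bigcup_d(a_{d+1},\gamma_d]$. The choice $\gamma_d=a_{d+1}$ is a column with empty left side.

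If $\gamma_s=a_s$, then $\gamma_d=a_d$ for every $d$, and the left side is the union of all $L$ levels. Otherwise let $d$ be least such that $d=t$ or $\gamma_{d+1}=\varphi(\gamma_d+1)$. For $s\le e<d$ we have $\gamma_{e+1}<\varphi(\gamma_e+1)$. By induction, $\gamma_e<a_e$ for $s\le e\le d$. It follows that raising $\gamma_d$ by one gives another column. So there is a sequence of columns whose left sides grow, one vertex at a time, to fill the $L$ levels.

Fix a column. Consider an arc $(x,y)$ within the $L$ levels that has exactly one end on the left side, and let $x\in V_d$. Then $a_{d+2}\le\varphi(x)\le a_{d+1}$. There are three cases.

- If $y\notin V_{d+1}$, then $y$ is within 2 of one of $a_{s+1},\dots,a_{t+1}$.
- If $y\in V_{d+1}$ and $x\le\gamma_d$, then $\gamma_{d+1}<y\le\varphi(\gamma_d)+2\le\gamma_{d+1}+2$.
- If $y\in V_{d+1}$ and $x>\gamma_d$, then $\gamma_{d+1}\ge y\ge\varphi(\gamma_d+1)-2\ge\gamma_{d+1}-2$.

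So the heads of all such arcs lie in a set of at most $10L$ vertices.

From the sequence, choose $Q-1$ columns that divide $X$ as evenly as possible. Let $H$ consist of the vertices of $X$ that lie in the corresponding sets of heads. □

The next bound has a leading term that depends only on the number of levels, however wide they are.

**THEOREM 5.6.** *If $X$ lies within $L$ consecutive levels, then $\log\Phi(X)\le\frac12\log^2L+O(\nu^{5/3})$.*

*Proof.* If $L=1$ or $|X|\le1$, then by (5.5) a path with interior in $X$ has at most eight vertices. So $\log\Phi(X)=O(\nu)$.

Otherwise take $H$ and the strips from Theorem 5.5. Also divide the levels into at most $K$ runs of at most $\lceil L/K\rceil$ consecutive levels. Call the intersections of these runs with $X$ the *slabs*.

Given a path with interior in $X$, cut it in each slab at the first and last of its interior vertices that belong to $H$, if there are any. This makes at most $2K+1$ pieces. A piece between two cuts in the same slab has its interior in that slab, because paths descend. Any other piece has no interior vertex in $H$, so its interior lies in one strip. Thus (5.4) applies with $W=L$, where the $X_i$ are the slabs and the strips.

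Pass to the $X_i$ that attains the maximum, and repeat until a base case is reached. Neither $|X|$ nor the number of levels ever increases.

We pass to a strip at most $\lceil\nu/\rho\rceil$ times. Each such step contributes $O(\kappa\nu)$, for a total of $O(\nu^{5/3})$.

After $i$ passages to a slab there are at most $\lceil L/K^i\rceil$ levels. A further passage to a slab occurs only if $i\kappa<\log L$, and it contributes at most $\kappa(\log L-i\kappa)+O(\nu)$. These contributions total at most

$$\tfrac12\log^2L+O(\kappa\nu+\nu^2/\kappa)=\tfrac12\log^2L+O(\nu^{5/3}).\qquad\square$$

Cutting at a narrow level is cheap, while a set made of wide levels has few of them. Balancing these two facts produces the constant $1/6$.

**THEOREM 5.7.** *In every band graph, $\log\Phi(\{1,\dots,n-1\})\le\frac16\nu^2+O(\nu^{5/3})$.*

*Proof.* A *block of type $j$* is a union of consecutive levels, each with at least $Q^j$ vertices. We allow the empty block. The set $\{1,\dots,n-1\}$ is a block of type 0.

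Let $X$ be a nonempty block of type $j$. Call a level *narrow* if it has fewer than $Q^{j+1}$ vertices. Mark every $\lceil|X|/K\rceil$th vertex of $X$, which makes at most $K$ marks. For each mark, remove the nearest narrow level of $X$ at or above it and the nearest one at or below it, when these exist.

At most $2K$ levels are removed, and the rest fall into at most $2K+1$ maximal blocks $X_i$. (If nothing remains, take one empty block.) A block $X_i$ without a mark has at most $|X|/K$ vertices. A block $X_i$ with a mark has no narrow level, so it has type $j+1$.

Let $H$ be the union of the sets $X\cap C_d$ over the removed levels. Then $|H|\le2K(Q^{j+1}+3)$. Cut a path with interior in $X$ at all its interior vertices in $H$. By (5.5) there are at most $12K+1$ pieces, and each has its interior in a single $X_i$. So (5.4) applies with $W=Q^j$.

Start with $\{1,\dots,n-1\}$ and $j=0$, and repeatedly pass to the $X_i$ that attains the maximum. Each step either *shrinks* the block by a factor of at least $K$ and keeps $j$, or *raises* $j$ by one. Stop as soon as $|X|\le Q^{2j}$, and let $\omega$ be the final value of $j\rho$.

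The final block has at most $2^\omega$ levels. By Theorem 5.6 it contributes at most $\frac12\omega^2+O(\nu^{5/3})$.

Just before the last step, the block had more than $2^{2\omega-2\rho}$ vertices. Hence $\omega\le\nu/2+\rho$, and there were at most $(\nu-2\omega+2\rho)/\kappa+1$ shrinking steps. There were $\omega/\rho$ raising steps. Since $j$ never decreases, every step contributes at most $\kappa\omega+O(\nu)$. The total is therefore at most

$$\omega(\nu-2\omega)+\tfrac12\omega^2+O(\nu^{5/3})=\tfrac16\nu^2-\tfrac32\bigl(\omega-\tfrac\nu3\bigr)^2+O(\nu^{5/3}).\qquad\square$$

### 5.4. The Number of Codes along a Segment.

**THEOREM 5.8.** *$\log M(n)=\frac16\log^2n+O(\log^{5/3}n)$.*

*Proof.* The lower bound is Theorem 5.2.

For the upper bound, let $f_i(\lambda)=(1-\lambda)p_i+\lambda q_i$. Cut $[0,1]$ at the zeros of those functions $2^jf_i-f_m$, with $0\le j\le J$, that do not vanish identically. There are $O(n^2\log n)$ cut points. On each open interval between them, one permutation sorts all the mixtures, and the sorted sources are similar.

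Fix such an interval, and let $\varphi=\varphi_{\mathbf w}$ for one of its sources. Form the band graph whose arcs are the admissible pairs with $y<x$ and $|y-\varphi(x)|\le2$. Give $(x,y)$ the cost $S(2x-y)$, which is affine in $\lambda$.

By (2.2), every path from $n-1$ to 0 costs at least the optimal code cost $B(n-1)$. By Theorems 2.4 and 5.3, for each $\lambda$ the band graph contains a path of exactly that cost. So the optimal code cost is $D_X(n-1,0)$ with $X=\{1,\dots,n-1\}$. Theorem 5.7 bounds its number of affine pieces.

The cost of each individual code is affine on the interval, and it is never below the optimum. If it equals the optimum at an interior point of a piece, it does so throughout that piece. Hence $\mathrm{Opt}$, and with it $\mathit{Huffman}$, is constant on the interior of each piece. Counting the pieces, their endpoints and the cut points gives the bound. □

## 6. Other Applications.

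### 6.1. Faces of the Huffman Polytope.

The **Huffman polytope** is the convex hull of all rearrangements of the codes of length $n$ [13]. For a source with distinct weights, the face that minimizes $g_{\mathbf w}$ is the convex hull of $\mathrm{Opt}(\mathbf w)$.

For the sources built in Theorem 3.3, identity (2.1) shows that $\boldsymbol\ell_P$ is an affine function of the arc indicators of $P$. Theorem 3.4 shows that each arc indicator is an affine function of $\boldsymbol\ell_P$. So this face is affinely isomorphic to the polytope of unit flows in $G$. The order polytope of every strongly planar poset is affinely isomorphic to such a flow polytope [14, Theorem 3.14]. Hence each of these order polytopes occurs, up to affine isomorphism, as a face of a Huffman polytope.

### 6.2. Parametric Shortest Paths in Planar Networks.

Consider planar networks in the sense of Definition 3.2, with at most $N$ vertices, out-degrees at most 2, and arc costs affine in $\lambda$. The largest number of full paths that are each uniquely shortest for some $\lambda$ is

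$$N^{(1/6+o(1))\log N}.$$

The lower bound is the network of Theorem 5.2. For the upper bound, Theorems 3.3 and 3.4 turn any such network into a mixture on $7N+1$ symbols, and Theorem 5.8 applies. For this class of graphs, the result fixes the constant left open between the planar lower bound $N^{\Omega(\log N)}$ of [3] and the general upper bound of [7]. We make no claim about planar graphs that are not layered.

### 6.3. Adaptive Coding.

Parker and Ram proposed adaptive coders that follow the source by moving through the imbalance lattice. Theorem 4.2 identifies a favorable case: while the source grows more skewed, the coder needs only imbalancing exchanges.

Theorem 5.2 shows that a coder which stays exactly optimal may have to visit superpolynomially many codes, even if the source drifts linearly and the ranking of its symbols never changes. The sources in that construction are very close together, and the competing codes have nearly equal costs. The result is thus an obstacle to exact tracking only, and it gives no lower bound for approximate tracking.

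Finally, Theorem 3.3 assumes distinct weights. With repeated weights the lattice of optimal codes is still distributive, by Theorem 2.4, but arcs of the Huffman graph may cross. We have not characterized the lattices that arise in that case.

## REFERENCES

[1] P.J. Carstensen, *The complexity of some problems in parametric linear and combinatorial programming*, Ph.D. thesis, University of Michigan, 1983.

[2] S. Foldes, S. Radeleczki, *On the imbalance lattice of path-length sequences of binary trees*, arXiv:1307.0161, 2013.

[3] K. Gajjar, J. Radhakrishnan, *Parametric shortest paths in planar graphs*, Proc. 60th IEEE Symp. on Foundations of Computer Science, 2019; arXiv:1811.05115.

[4] R.G. Gallager, *Variations on a theme by Huffman*, IEEE Trans. Information Theory, 24 (1978), pp. 668–674.

[5] M. Golin, Y. Zhang, *A dynamic programming approach to length-limited Huffman coding: space reduction with the Monge property*, IEEE Trans. Information Theory, 56 (2010), pp. 3918–3929.

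[6] S.W. Golomb, *Sources which maximize the choice of a Huffman coding tree*, Information and Control, 45 (1980), pp. 263–272.

[7] D. Gusfield, *Sensitivity analysis for combinatorial optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

[8] D. Kosolobov, O. Merkurev, *Optimal skeleton Huffman trees revisited*, arXiv:2001.05239, 2020.

[9] L.L. Larmore, T.M. Przytycka, *Constructing Huffman trees in parallel*, SIAM J. Comput., 24 (1995), pp. 1163–1169.

[10] R.J. Lipton, R.E. Tarjan, *A separator theorem for planar graphs*, SIAM J. Appl. Math., 36 (1979), pp. 177–189.

[11] G. Markowsky, *Best Huffman trees*, Acta Informatica, 16 (1981), pp. 363–370.

[12] J. Matuschke, B. Peis, *Lattices and maximum flow algorithms in planar graphs*, arXiv:1211.2189, 2012.

[13] J.-F. Maurras, T.H. Nguyen, V.H. Nguyen, *On the convex hull of Huffman trees*, Electronic Notes in Discrete Math., 36 (2010), pp. 1009–1016.

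[14] K. Mészáros, A.H. Morales, J. Striker, *On flow polytopes, order polytopes, and certain faces of the alternating sign matrix polytope*, Discrete Comput. Geom., 62 (2019), pp. 128–163; arXiv:1510.03357.

[15] K. Mulmuley, P. Shah, *A lower bound for the shortest path problem*, J. Comput. System Sci., 63 (2001), pp. 253–267.

[16] D.S. Parker, P. Ram, *The construction of Huffman codes is a submodular ("convex") optimization problem over a lattice of binary trees*, SIAM J. Comput., 28 (1999), pp. 1875–1905.

[17] E.S. Schwartz, *An optimum encoding with minimum longest code and total number of digits*, Information and Control, 7 (1964), pp. 37–44.

[18] D.M. Topkis, *Minimizing a submodular function on a lattice*, Operations Research, 26 (1978), pp. 305–321.
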